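\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\lat}[1]{[\![#1]\!]}

\title{Compiling Petri Net Mutual Reachability\\ with a Factorial Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two configurations of a Petri net are mutually reachable if each can be reached from the other. For a net with $d$ counters and weights at most $m$, Leroux compiled this relation into a disjunction of systems of $O(d)$ linear constraints, with constants bounded by $(3dm)^{d^{2d+O(1)}}$. We obtain a formula of the same shape with constants bounded by $(3rm)^E$, where $r\le d$ is the rank of the net and $E=\min\{r!\,r^{O(1)},\sqrt{d!}\,d^{O(1)}\}$. Its disjuncts can be recognized in exponential space, instead of doubly exponential space. We also prove lower bounds for all disjunctions of systems of linear inequalities and non-negated congruences, when $m$ is large enough compared with $r$ or $d$. They show that the exponent $r!$ is optimal up to a polynomial factor, and that $\sqrt{d!}$ is optimal up to a factor $2^{o(d)}$.
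\end{abstract}

\section{Introduction}
Reachability in Petri nets is Ackermann-complete \cite{LS19,CO21,Ler21}. Asking for reachability in both directions makes the problem much easier. This \emph{mutual reachability} problem is complete for exponential space \cite{Ler13}, and mutually reachable configurations are joined by executions of length linear in their distance \cite{Ler19}. The relation is also definable in Presburger arithmetic.

Ganardi et al.~\cite{GMPSZ22} used a defining formula of tower size in their study of bidirected pushdown systems. Leroux~\cite{Ler22} then gave a quantifier-free formula of doubly exponential size. For a net with $d$ counters and weights at most $m$, its constants are bounded by $s_0=2mb^{3d}(3db^dm)^d$, where $b=(3dm)^{(d+2)^{2d+1}}$, and its disjuncts are recognized in space $O(s_0)$. The exponent of $m$ is thus about $d^{2d}$, whereas Lipton's construction~\cite{Lip76} only produces exponents $2^{O(d)}$.

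For coverability, the corresponding gap between the bounds of Rackoff~\cite{Rac78} and Lipton was closed in favor of Lipton by K\"unnemann et al.~\cite{KMSSW23}. Czerwi\'nski et al.~\cite{CGOSZ26} then replaced $d$, for coverability and boundedness, by the geometric dimension. For a Petri net this parameter is the \emph{rank} $r$ of the incidence matrix. It is at most the number of counters and at most the number of actions.

\medskip\noindent\textbf{Contribution.}
We show that the exponent for mutual reachability is factorial.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives a formula of the same shape as in \cite{Ler22}, with constants bounded by $s=(3rm)^E$ and $E=\min\{r!\,r^{O(1)},\sqrt{d!}\,d^{O(1)}\}$. The first of these bounds is independent of the number of counters. There are $s^{O(dr)}$ disjuncts, and they are recognized in space polynomial in $d\log s$.
\item Theorem~\ref{thm:lower} concerns arbitrary disjunctions of systems of linear inequalities and non-negated congruences. For $r\ge16$ and large $m$, some nets of rank at most $r$ with fewer than $2r$ counters need $m^{(r-15)!}$ disjuncts. In terms of the number of counters, the exponent needed for large $m$ is at least $\sqrt{d!}\,2^{-O(\sqrt d\log d)}$.
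\end{itemize}

The upper bound keeps Leroux's scheme \cite{Ler13,Ler19,Ler22}: store some counters in a finite graph, pump the others, and move along a lattice. We pump by Rackoff's induction, using the thin configurations of \cite{KMSSW23} and an induction on rank as in \cite{CGOSZ26}. Raising a counter cheaply by iterating a positive cycle also appears in \cite{CFZ26}. The sharp exponents come from choosing the stored counters by minimizing a potential.

The lower bound uses Lipton's zero test on complementary counters, and is organized around an amplifier, as in \cite{CLLLM19}. Our amplifier rests on a partial fraction identity. Each of its levels costs one unit of rank, and raises a bound to a power close to the number of remaining levels.

\medskip\noindent\textbf{Outline.}
Part~I collects facts about lattices. Part~II derives the two theorems from two technical lemmas, whose proofs occupy Parts~III and~IV. Part~V discusses what remains open.

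\part{Lattices and Petri Nets}
We write $[d]=\{1,\dots,d\}$. For a vector $\vec x$, we write $\|\vec x\|$ for its maximum norm and $\vec x|_I$ for its restriction to $I\subseteq[d]$. The order, the minimum and the absolute value $|\vec x|$ are componentwise.

\section{Lattices}
A \emph{lattice} is a subgroup of $\Z^d$. As in \cite{Ler22}, a \emph{representation} is a tuple $\gamma$ of $d$ pairs $(n_i,\vec a_i)\in\N\times\Z^d$. It denotes the lattice $\lat\gamma=\{\vec x\in\Z^d\mid\bigwedge_i\vec a_i\cdot\vec x\in n_i\Z\}$, and $\|\gamma\|$ is the largest absolute value occurring in it. The next lemma is standard.

\begin{lemma}\label{lem:lattice}
A lattice of rank $n$ spanned by vectors of norm at most $B$ has a basis of norm at most $nB$. From a basis of norm at most $B'$, one can compute in polynomial time a representation of norm at most $n!\,B'^n$.
\end{lemma}
\begin{proof}
Take independent generators $\vec u_1,\dots,\vec u_n$. Among the lattice vectors in $\Q\vec u_1+\dots+\Q\vec u_j$, choose $\vec g_j$ with least positive coefficient on $\vec u_j$, and reduce its other coefficients to $[0,1)$. The $\vec g_j$ form a basis, and all their coefficients lie in $[0,1]$.

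Now let $G$ be the $d\times n$ matrix of a basis, with rows $G_i$. Let $D$ be a nonsingular $n\times n$ submatrix, on a set $J$ of rows. A vector $\vec x$ is in the lattice if and only if $\det D$ divides the entries of $\operatorname{adj}(D)\vec x|_J$, and $\det(D)\vec x(i)=G_i\operatorname{adj}(D)\vec x|_J$ for all $i\notin J$. Up to sign, the nonzero coefficients of these $d$ constraints are minors of $G$.
\end{proof}

\section{Moving Along a Lattice}
A \emph{configuration} is a vector of $\N^d$. A \emph{Petri net} $A$ is a finite set of \emph{actions} $a=(\vec a_-,\vec a_+)\in\N^d\times\N^d$. The action $a$ leads from $\vec a_-+\vec c$ to $\vec a_++\vec c$ for every $\vec c\in\N^d$. Its \emph{displacement} is $\Delta(a)=\vec a_+-\vec a_-$, and $\Delta$ extends additively to words. The \emph{norm} $m$ of $A$ is its largest entry. The \emph{rank} $r$ is the dimension of the space spanned by the displacements.

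We write $\vec x\sim\vec y$ for mutual reachability. This equivalence relation is preserved when a configuration is added to both sides. If $r=0$ it is equality, so we assume $r\ge1$.

The following lemma is a simple form of the zigzag-free paths of \cite{LS04,Ler19}.

\begin{lemma}\label{lem:line}
Suppose that $\vec c\sim\vec c+\vec g_j$ for $1\le j\le t$, and let $\bar{\vec g}=\sum_j|\vec g_j|$. If $\vec z,\vec z'\ge\vec c+\bar{\vec g}$ and $\vec z'-\vec z\in\sum_j\Z\vec g_j$, then $\vec z\sim\vec z'$. If the given executions stay within distance $B$ of $\vec c$, the resulting ones stay within distance $B+\|\bar{\vec g}\|$ of the segment $[\vec z,\vec z']$.
\end{lemma}
\begin{proof}
Write $\vec z'-\vec z=\sum_jk_j\vec g_j$. Follow $\vec z+\sum_j\lfloor\sigma k_j\rfloor\vec g_j$ as $\sigma$ grows from $0$ to $1$, updating one coefficient at a time. Each point visited differs from a point of the segment by at most $\bar{\vec g}$, so it is at least $\vec c$. Two consecutive points form a pair $\{\vec u,\vec u+\vec g_j\}$. We join them by translating the given executions by $\vec u-\vec c$.
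\end{proof}

\part{Paper Overview}
For a Petri net $A$ with $d$ counters, norm $m$ and rank $r\ge1$, put
\[
K=(3rm)^r,\qquad
\Phi(n,e)=\min\Big\{\prod_{i=0}^{n}(i+20),\ \prod_{i=0}^{e}\sqrt{i+400}\Big\},\qquad
s=K^{\Phi(r,d)}.
\]
Thus $\Phi(r,d)\le\min\{r!\,r^{O(1)},\sqrt{d!}\,d^{O(1)}\}$. We have not optimized the numerical constants.

\section{Witnesses of Mutual Reachability}
Write $\vec x\approx\vec y$ if $\vec x$ and $\vec y$ reach each other by executions that stay in $\{0,\dots,s\}^d$. A \emph{witness} consists of configurations $\vec a,\vec a',\vec b,\vec b',\vec c$ and linearly independent vectors $\vec g_1,\dots,\vec g_n$ such that
\[
\vec a\approx\vec a',\qquad\vec b\approx\vec b',\qquad
\vec c\approx\vec c+\vec g_j\ \ (1\le j\le n),\qquad
\vec a',\vec b'\ge\vec c+\sum_j|\vec g_j|.
\]
Its \emph{tuple} is $(\vec a,\vec b,\vec v,\gamma)$, where $\vec v=(\vec a'-\vec a)-(\vec b'-\vec b)$ and $\gamma$ is computed from the $\vec g_j$ by Lemma~\ref{lem:lattice}. Let $S_A$ be the set of tuples of witnesses that satisfy $\|\vec v\|,\|\gamma\|\le s$.

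\begin{lemma}\label{lem:witness}
If $\vec x\sim\vec y$, then some $(\vec a,\vec b,\vec v,\gamma)\in S_A$ satisfies $\vec x\ge\vec a$, $\vec y\ge\vec b$ and $\vec y-\vec x-\vec v\in\lat\gamma$.
\end{lemma}
\begin{proof}See Part~III.\end{proof}

\section{Compiling in Presburger}
\begin{theorem}\label{thm:upper}
Let $A$ be a Petri net with $d$ counters, norm $m$ and rank $r\ge1$, and let $s=(3rm)^{r\Phi(r,d)}$. For all configurations $\vec x,\vec y$,
\[
\vec x\sim\vec y\iff\bigvee_{(\vec a,\vec b,\vec v,\gamma)\in S_A}
\vec x\ge\vec a\ \wedge\ \vec y-\vec x-\vec v\in\lat\gamma\ \wedge\ \vec y\ge\vec b.
\]
All numbers in $S_A$ have absolute value at most $s$. The set $S_A$ has $s^{O(dr)}$ elements and is computable in time $s^{O(dr)}$. Membership in $S_A$ is decidable in space polynomial in $d\log s$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:witness} gives one implication. Conversely, suppose that $(\vec x,\vec y)$ satisfies the disjunct of a witness. Put $\vec x'=\vec x-\vec a+\vec a'$ and $\vec y'=\vec y-\vec b+\vec b'$. Then $\vec x\sim\vec x'$ and $\vec y\sim\vec y'$. Since $\vec y'-\vec x'=\vec y-\vec x-\vec v$, Lemma~\ref{lem:line} gives $\vec x'\sim\vec y'$.

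A witness has at most $r+5$ vectors, all of norm at most $s$, so the candidates can be enumerated. Testing $\approx$ is a reachability question in a graph with $(s+1)^d$ vertices. Graph search gives the time bound, and Savitch's theorem gives the space bound.
\end{proof}

Enumerating $S_A$ and evaluating each disjunct gives the following consequence.
\begin{corollary}
Mutual reachability is decidable in space polynomial in $r!$ and the binary size of the input. In particular it is in \textup{PSPACE} for every fixed rank, with any number of counters.
\end{corollary}

\section{Lower Bounds}
A \emph{program} $P$ with $k$ counters is a finite directed graph whose edges are labeled by pairs $(\vec v,\vec v')\in\Z^k\times\Z^k$. Its \emph{rank} is the dimension of the span of all these vectors. For $T\in\N$, let $P[T]$ be the vector addition system with states in which such an edge adds $\vec v+T\vec v'$ to the counters, provided that they remain nonnegative. Its configurations are written $p(\vec c)$, where $p$ is a state.

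The next lemma amplifies the parameter $T$.

\begin{lemma}\label{lem:amp}
Let $P'$ be a program with $k$ counters, let $h\ge3$, and let $E=16\,(k+h+2)!/(k+4)!$. There is a program $P$ with $k+2h+6$ counters and rank at most $k+h+6$, whose states include those of $P'$, with the following properties for all sufficiently large $T$.

The edges of $P[T]$ have norm at most $T$. Moreover, there is $T'\ge T^E$ such that every finite $X\subseteq\N^k$ admits an integer affine map $\varphi$, nonnegative on $X$, with
\[
p(\vec c)\sim p'(\vec c')\text{ in }P'[T']\iff p(\varphi(\vec c))\sim p'(\varphi(\vec c'))\text{ in }P[T]
\]
for all $\vec c,\vec c'\in X$ and all states $p,p'$ of $P'$.
\end{lemma}
\begin{proof}See Part~IV.\end{proof}

A \emph{linear system} is a conjunction of inequalities $\vec u\cdot(\vec x,\vec y)\ge z$ and congruences $\vec u\cdot(\vec x,\vec y)-z\in n\Z$. The number of constraints and their integer coefficients are unrestricted. Let $D(A)$ be the least number of linear systems whose disjunction defines mutual reachability in $A$.

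\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item For every $r\ge16$ and every $m$ large enough in terms of $r$, there is a Petri net $A$ of norm at most $m$ and rank at most $r$, with fewer than $2r$ counters, such that $D(A)\ge m^{(r-15)!}$.
\item For every large $d$ and every $m$ large enough in terms of $d$, there is a Petri net $A$ of norm at most $m$, with at most $d$ counters, such that $\log_mD(A)\ge\sqrt{d!}\,2^{-O(\sqrt d\log d)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{A parabola.} We start from a program $P_0$ with six counters: $\mathsf a,\mathsf b,\mathsf c$ and their complements. Every change to a counter is accompanied by the opposite change to its complement. We run $P_0[T']$ from configurations in which each pair sums to $T'$. Adding $T'$ to a counter and then subtracting $T'$ is therefore a zero test. A state $p$ carries the following two cycles, where a star denotes arbitrary repetition:
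\begin{gather*}
(\mathsf a{-}{-};\mathsf c{+}{+};\mathsf b\mathrel{{+}{=}}2)^*;\ \mathsf a=0?;\ (\mathsf c{-}{-};\mathsf a{+}{+})^*;\ \mathsf c=0?;\ \mathsf a{+}{+};\ \mathsf b{+}{+},\\
(\mathsf a{-}{-})^*;\ (\mathsf b{-}{-})^*;\ \mathsf a=0?;\ \mathsf b=0?.
\end{gather*}
The first maps $(\alpha,\beta,0)$ to $(\alpha+1,\beta+2\alpha+1,0)$, if these values are at most $T'$. The second maps it to $(0,0,0)$. Hence, for $0\le\alpha,\beta\le T'$, we have $p(0,0,0)\sim p(\alpha,\beta,0)$ if and only if $\beta=\alpha^2$.

\emph{From programs to nets.} Apply Lemma~\ref{lem:amp} one or more times, starting from $P_0$, and call the result $P$. Let $E$ be the product of the exponents, and take $T=m$ large. Number the states of $P$ from $1$ to $Q\le m$, and encode the state $q$ by two more counters holding $(q,Q-q)$. An action consumes the code of its source and produces the code of its target. This turns $P[m]$ into a Petri net $A$ of norm at most $m$, and raises the rank by at most one. Composing the affine maps, we get $T'\ge m^E$ and an integer affine map $\psi$ such that
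\[
\psi(0,0)\sim\psi(\alpha,\beta)\iff\beta=\alpha^2\qquad(0\le\alpha,\beta\le T').
\]

\emph{Counting disjuncts.} We use a classical parity argument. Substitute $\vec x=\psi(0,0)$ and $\vec y=\psi(\alpha,\beta)$ in one disjunct. Its solutions in $\{0,\dots,T'\}^2$, if any, form the intersection of a convex set with a coset of a lattice $H\subseteq\Z^2$. Among five solutions, two are congruent modulo $2H$, so their midpoint is a solution. This is impossible on a parabola. Therefore
\[
D(A)\ge\sqrt{T'}/4\ge m^{E/2}/4.
\]

\emph{Parameters.} For the first claim, apply the lemma once, with $k=6$ and $h=r-13$. The net has $2r-12$ counters and rank at most $r$, and $E=16(r-5)!/10!\ge16(r-15)!$.

For the second claim, let $h=\lceil\sqrt d\rceil$, $\ell=2h+6$ and $d_j=6+j\ell$. Apply the lemma $t$ times, where $t$ is maximal with $d_t+2\le d$. The application to a program with $d_j$ counters has exponent at least $d_j^{h-2}$. As $d_j^\ell\ge d_j!/d_{j-1}!$, we get
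\[
E\ge(d_{t-1}!/6!)^{(h-2)/\ell}.
\]
The claim follows from $d_{t-1}=d-O(\sqrt d)$ and $(h-2)/\ell=1/2-O(1/\sqrt d)$.
\end{proof}

Consequently, for $m$ large enough, the largest value of $\log_mD(A)$ over nets of norm at most $m$ with at most $d$ counters is $\sqrt{d!}\,2^{\pm o(d)}$. Over nets of rank at most $r$ with at most $2r$ counters, it is $r!\,r^{\pm O(1)}$. There are only $(2s+1)^{O(d^2)}$ tuples with entries bounded by $s$. So the bound on the constants in Theorem~\ref{thm:upper} is optimal to the same precision.

\part{Proof of Lemma~\ref{lem:witness}}
Fix an equivalence class $C$ of $\sim$. The \emph{cost} of a word or path is $m$ times its length. A word of cost at most $B$ changes each counter by at most $B$, and it is never blocked by a counter whose initial value is at least $B$.

Call two counters \emph{twins} if every action changes them by the same amount. A displacement is determined by $r$ fixed coordinates, and a class of twins by the effects of $r$ fixed actions. So there are at most $(2m+1)^r\le K$ distinct displacements, and at most $K$ classes of twins. We also have $3m\le K$ and $(r+1)!\,m^r\le K$.

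\section{Choosing an Unfolding}
For $I\subseteq[d]$, the \emph{unfolding} $G_I$ of \cite{Ler22} has state set $C|_I$. It has a transition $(\vec x|_I,a,\vec y|_I)$ whenever $a$ leads from $\vec x\in C$ to $\vec y\in C$. Projecting executions inside $C$ shows that $G_I$ is strongly connected and that each transition lies on a cycle of displacement zero. Hence the opposite of the displacement of a cycle is again the displacement of a cycle.

Let $N_I$ be the number of states, possibly infinite. Let $W_I\subseteq\Q^d$ be the space spanned by the displacements of cycles, and put $\Phi_I=\Phi(\dim W_I,d-|I|)$. For $I\subseteq F$, cycles of $G_F$ project to cycles of $G_I$, so
\begin{equation}\label{eq:W}
W_F\subseteq\{\vec w\in W_I\mid\vec w|_F=\vec0\}.
\end{equation}

Choose $I$ so as to minimize $(KN_I)^{\Phi_I}$, and maximal for inclusion among the minimizers. From now on, write $G,N,W$ for $G_I,N_I,W_I$, and put
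\[
n=\dim W,\qquad R=KN.
\]
We have $n\le\min\{r,d-|I|\}$. Comparing $I$ with the empty set shows that $N$ is finite and that
\begin{equation}\label{eq:s}
R^{20^{n+1}}\le R^{\Phi_I}\le s.
\end{equation}

The \emph{rank} of a set $F$ of counters is $\rho(F)=\dim W|_F$. Two configurations of $C$ that agree on $I$ differ by a vector of $W$. Therefore:
\begin{equation}\label{eq:det}
\text{if $I\subseteq F\subseteq F'$ and $\rho(F)=\rho(F')$, then $\vec x|_F$ determines $\vec x|_{F'}$ for $\vec x\in C$.}
\end{equation}

A \emph{flat} is a set $F\supseteq I$ whose rank increases whenever a counter is added. Every set containing $I$ lies in a unique flat of the same rank, its \emph{closure}. The set $I$ is itself a flat. Otherwise, by \eqref{eq:W} and \eqref{eq:det}, some counter could be added without increasing $N_I$ or $\Phi_I$. A flat $F$ is \emph{simple} if $|F\setminus I|=\rho(F)\le2$. Flats contained in a simple flat are simple.

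\begin{lemma}\label{lem:gap}
A flat $F$ of rank $j\ge1$ satisfies $KN_F\ge R^{20\cdot2^{j-1}}$. If it is not simple, then $KN_F\ge R^{(n+20)2^{j-1}}$.
\end{lemma}
\begin{proof}
By minimality, $KN_F\ge R^{\Phi_I/\Phi_F}$. Let $u=|F\setminus I|\ge j$. By \eqref{eq:W}, $\dim W_F\le n-j$. In passing from $I$ to $F$, the first product defining $\Phi$ is thus divided by at least $(n+20)20^{j-1}$. The second is divided by at least $20^u$, and by at least $(n+20)20^{u-2}$ when $u\ge2$. If $F$ is not simple, then $(u,j)=(2,1)$ or $u\ge3$. In both cases $20^{u-2}\ge2^{j-1}$.
\end{proof}

\section{From Short Cycles to the Lattice}
\begin{lemma}\label{lem:cramer}
Let $J\subseteq[d]$ and $\vec v\in\{0,1\}^J\cap W|_J$. Let $\theta$ be a cycle through all states of $G$, of cost at most $B$, where $B\ge1$. Then $\theta$ is a prefix of a cycle $\zeta$ of cost at most $R^{\rho(J)+3}B$ such that $\Delta(\zeta)|_J$ is a positive integer multiple of $\vec v$.
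\end{lemma}
\begin{proof}
The cone generated by the displacements of simple cycles is closed under negation, so it equals $W$. By Carath\'eodory's theorem, $\vec v-\Delta(\theta)|_J$ is a nonnegative combination of $t\le\rho(J)$ independent vectors $\Delta(\theta_i)|_J$, where the $\theta_i$ are simple cycles. Cramer's rule gives
\[
\mu_0\Delta(\theta)|_J+\sum_{i=1}^t\mu_i\Delta(\theta_i)|_J=\mu_0\vec v
\]
with integers $1\le\mu_0\le t!(Nm)^t$ and $0\le\mu_i\le2B\,t!(Nm)^{t-1}$. Take $\theta^{2\mu_0}$, and insert $2\mu_i$ copies of each $\theta_i$ into the last copy of $\theta$. The cost is at most $4(t+1)!(Nm)^tB\le4KN^tB\le R^{t+3}B$.
\end{proof}

Let $L$ be the lattice spanned by the displacements of the cycles of $G$. It has rank $n$ and vanishes on $I$. It is spanned by the displacements of simple cycles, which have norm at most $R$.

Fix a state $q$. For $B\in\N$, let $\vec q^B$ be the configuration with value $\min\{q(i),B\}$ for $i\in I$, and value $B$ elsewhere. Every cycle on $q$ of cost at most $B$ can be fired from $\vec q^B$. Put $\Lambda=R^{n+7}$.

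\begin{lemma}\label{lem:bulk}
If $\vec z,\vec z'\ge\vec q^\Lambda$ and $\vec z'-\vec z\in L$, then $\vec z$ and $\vec z'$ reach each other through configurations of norm at most $\max\{\|\vec z\|,\|\vec z'\|\}+\Lambda$.
\end{lemma}
\begin{proof}
For each state $p$, fix shortest paths $\alpha_p$ from $q$ to $p$ and $\beta_p$ from $p$ to $q$. Consider the cycles $\alpha_p\beta_p$ and $\alpha_pt\beta_{p'}$, where $t$ is a transition from $p$ to $p'$. Keep only one $t$ for each source and displacement. This leaves at most $2R$ cycles, each of cost at most $R$. Their displacements $\vec g_j$ span $L$, because the displacement of any cycle is the sum of $\Delta(\alpha_pt\beta_{p'})-\Delta(\alpha_{p'}\beta_{p'})$ over its transitions.

The concatenation of these cycles costs at most $R^3$. Lemma~\ref{lem:cramer}, with $J=[d]$ and $\vec v=\vec0$, extends it to a cycle $\zeta$ of displacement zero and cost at most $B=R^{n+6}$. Each of our cycles is a prefix of a rotation of $\zeta$. So $\vec q^B\sim\vec q^B+\vec g_j$, by executions within distance $B$ of $\vec q^B$. The vector $\sum_j|\vec g_j|$ vanishes on $I$ and has norm at most $R^3$. Since $B+R^3\le\Lambda$, Lemma~\ref{lem:line} applies.
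\end{proof}

\section{Rackoff Induction on Flats}
For an integer $\lambda\ge1$, define $\lambda_0=\lambda$ and $\lambda_j=R^9K^{j-1}\lambda_0\cdots\lambda_{j-1}$. For $j\ge1$,
\begin{equation}\label{eq:lambda}
K\lambda_j=(R^9K\lambda)^{2^{j-1}}\le(R^{10}\lambda)^{2^{j-1}}.
\end{equation}
A flat $F$ of rank $j$ is \emph{$\lambda$-pumpable} if, for every $\vec x\in C$, there is a path of $G$ from $\vec x|_I$ such that:
\begin{itemize}
\item its cost is at most $\lambda_j-\lambda$;
\item it can be fired from $\vec x$ when the counters outside $F$ are ignored;
\item it leaves every counter of $F\setminus I$ with value at least $\lambda$.
\end{itemize}
The empty path shows that $I$ is $\lambda$-pumpable.

\begin{lemma}\label{lem:rackoff}
Let $F$ be a flat of rank $j\ge1$ with $N_F\ge\lambda_j$. If all flats strictly contained in $F$ are $\lambda$-pumpable, then so is $F$.
\end{lemma}
\begin{proof}
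Call $\vec z\in C|_F$ \emph{thin} if every flat $F'\subsetneq F$ admits a counter $i\in F\setminus F'$ with $\vec z(i)<\lambda_{\rho(F')}$.

To count the thin states, start from $F_0=I$. For $t=0,\dots,j-1$, pick $i_t\in F\setminus F_t$ with $\vec z(i_t)<\lambda_t$, and let $F_{t+1}$ be the closure of $F_t\cup\{i_t\}$. Then $F_j=F$. Flats are unions of classes of twins, and twins differ by a constant on $C$. We may therefore fix in advance a counter of least value in each class, and take $i_t$ among these at most $K$ counters. By \eqref{eq:det}, $\vec z$ is determined by $\vec z|_I$, the $i_t$ and the values $\vec z(i_t)$. The number of thin states is thus at most
\[
N\prod_{t<j}K\lambda_t=\lambda_j/R^8<N_F.
\]

Let $\vec x\in C$. Take a shortest path of $G_F$ from $\vec x|_F$ to a state $\vec x'|_F$ that is not thin, where $\vec x'\in C$. It costs at most $m\lambda_j/R^8\le\lambda_j/2$, and it projects to a path of $G$. For some flat $F'\subsetneq F$, of rank $j'$, all counters of $F\setminus F'$ are at least $\lambda_{j'}$ in $\vec x'$. Continue with the path given by the pumpability of $F'$ at $\vec x'$. It costs at most $\lambda_{j'}-\lambda$, so the counters of $F\setminus F'$ do not block it and end at least $\lambda$. As $\lambda_{j'}\le\lambda_j/2$, the total cost is at most $\lambda_j-\lambda$.
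\end{proof}

\begin{lemma}\label{lem:pump}
Every flat is $\lambda$-pumpable for $\lambda=R^{n+8}$.
\end{lemma}
\begin{proof}
Put $\lambda'=R^7$. By Lemmas~\ref{lem:gap} and~\ref{lem:rackoff}, equation~\eqref{eq:lambda} and induction on the rank, all simple flats are $\lambda'$-pumpable.

Let $F$ be simple of rank $j\ge1$, and let $J=F\setminus I$. First raise the counters of $J$ to at least $R^7$. On the state reached there is a cycle through all states, of cost at most $N^2m\le R^2$. Since $W|_J=\Q^J$, Lemma~\ref{lem:cramer} extends it to a cycle of cost at most $R^7$ that strictly increases every counter of $J$. Fire this cycle $\lambda$ times. The total cost is at most
\[
\lambda'_j+R^7\lambda\le\lambda_j/R+\lambda_j/R^2\le\lambda_j-\lambda.
\]
So simple flats are $\lambda$-pumpable. Every other flat, of rank $j$, satisfies $N_F\ge\lambda_j$ by Lemma~\ref{lem:gap} and \eqref{eq:lambda}. We conclude by induction with Lemma~\ref{lem:rackoff}.
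\end{proof}

\section{Proof of Lemma~\ref{lem:witness}}
Let $\vec x,\vec y\in C$. Put $\lambda=R^{n+8}$ and $\tau=\lambda_n\ge\lambda$. By \eqref{eq:s} and \eqref{eq:lambda}, $4\tau\le s$.

Lemma~\ref{lem:lattice} gives a basis $\vec g_1,\dots,\vec g_n$ of $L$ of norm at most $R^2$, and a representation $\gamma$ with $\|\gamma\|\le R^{2n+1}\le s$. Put $\bar{\vec g}=\sum_j|\vec g_j|$ and $\vec c=\vec q^\Lambda+\bar{\vec g}$. The vector $\bar{\vec g}$ vanishes on $I$ and has norm at most $R^3$. Hence $\vec c+\bar{\vec g}\le\vec q^{\lambda-R}$, and Lemma~\ref{lem:bulk} gives $\vec c\approx\vec c+\vec g_j$.

Apply Lemma~\ref{lem:pump} to the flat $[d]$, and append a shortest path to $q$. We get a path $\pi_x$ from $\vec x|_I$ to $q$, of cost at most $\tau$, that can be fired from $\vec x$ and ends above $\vec q^{\lambda-R}$. Reversing all actions preserves $C$ and every $N_F$ and $W_F$. So there is also a path $\pi'_x$ from $q$ to $\vec x|_I$, of cost at most $\tau$, that leads to $\vec x$ from a configuration above $\vec q^{\lambda-R}$.

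Define
\[
\vec a=\min\{\vec x,(2\tau,\dots,2\tau)\},\qquad
\vec a'=\vec a+\Delta(\pi_x),\qquad
\vec a''=\vec a-\Delta(\pi'_x).
\]
A truncated counter blocks neither path and stays at least $\tau$ along them. So $\vec a''$ reaches $\vec a$, which reaches $\vec a'$, and $\vec a',\vec a''\ge\vec q^{\lambda-R}$. Since $\pi'_x\pi_x$ is a cycle, Lemma~\ref{lem:bulk} leads from $\vec a'$ back to $\vec a''$. All norms involved are at most $3\tau+\Lambda\le s$. Thus $\vec a\approx\vec a'$.

Define $\pi_y,\vec b,\vec b'$ from $\vec y$ in the same way. We have obtained a witness, and its vector $\vec v=\Delta(\pi_x)-\Delta(\pi_y)$ has norm at most $s$. Finally, $\vec y-\vec x+\Delta(\pi_y)$ and $\Delta(\pi_x)$ are displacements of two paths of $G$ from $\vec x|_I$ to $q$. Closing both with the same return path shows that their difference $\vec y-\vec x-\vec v$ lies in $L$.\qed

\part{Proof of Lemma~\ref{lem:amp}}
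The notation of this part is independent of Part~III. The symbols $O$ and $o$ refer to $T\to\infty$, with $P'$ and $h$ fixed.

We build loops that are meant to repeat an instruction exactly $T_i$ times, for a rapidly growing sequence $T_0,\dots,T_h$. A linear form, called the price, decreases strictly whenever an iteration count is wrong. An execution that returns to its starting configuration can therefore make no such error.

\section{Vectors and Prices}
The program $P$ has the $k$ \emph{old} counters of $P'$, $h$ pairs $(x_i,\bar x_i)$, four \emph{spare} counters and two \emph{energy} counters.

We consider $k+h+4$ \emph{lanes}. A lane $y$ has an initial vector $\vec y^0$ and is \emph{active} at some of the levels $1,\dots,h$, as follows. Here $\vec e_z$ is the unit vector of the counter $z$.
\begin{center}
\begin{tabular}{lll}
lane of&initial vector&active levels\\\hline
pair $j$&$\vec e_{x_j}-\vec e_{\bar x_j}$&$1\le i\le j-2$\\
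old counter $z$&$\vec e_z$&$1\le i\le h-2$\\
spare counter $z$&$\vec e_z$&$1\le i\le h$
\end{tabular}
\end{center}
Let $Y_i$ be the set of lanes active at level $i$, numbered from $1$ to $k_i$. Then $k_i=k+h+3-i$ for $i\le h-2$, and $k_{h-1}=k_h=4$. So $k_1\cdots k_h=E$. Define
\[
T_0=T,\qquad T_i=\prod_{l=1}^{k_i}(T_{i-1}+l),\qquad T'=T_h\ge T^E,\qquad M=16\,k_1!.
\]

Let $\vec f_0,\vec f_1$ be the unit vectors of the energy counters. For $1\le i\le h$, and for $y$ the $l$-th lane of $Y_i$, put
\begin{equation}\label{eq:defs}
\begin{aligned}
\vec f_{i+1}&=\vec f_{i-1}-T_i(M^2\vec f_i),\\
\vec y^i&=T_{i-1}\vec y^{i-1}+l\,\vec y^{i-1}+(-1)^l\tbinom{k_i}{l}\vec f_{i-1}-M\vec f_i,\\
\vec g_{i,l}&=\vec y^i+M\vec f_i,\\
\vec g_{i,0}&=\vec f_{i-1}-\textstyle\sum_{y\in Y_i}T_{i-1}\vec y^{i-1}.
\end{aligned}
\end{equation}
For $y\notin Y_i$, put $\vec y^i=\vec y^{i-1}$. Each $\vec y^i$ is a positive integer multiple of $\vec y^0$ plus a vector supported on the energy counters.

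For $0\le l\le k_i$, let $n_{i,l}$ be the integer $T_{i-1}T_i/(T_{i-1}+l)$. In particular $n_{i,0}=T_i$. The classical identity
\[
\sum_{l=0}^{\kappa}\frac{(-1)^l\binom\kappa l}{t+l}=\frac{\kappa!}{t(t+1)\cdots(t+\kappa)}
\]
yields
\begin{equation}\label{eq:key}
\sum_{l=0}^{k_i}n_{i,l}\,\vec g_{i,l}=k_i!\,\vec f_{i-1}.
\end{equation}
Indeed, each $\vec y^{i-1}$ with $y\in Y_i$ occurs on the left once with coefficient $T_{i-1}T_i$ and once with the opposite coefficient.

The vectors $\vec f_h,\vec f_{h+1}$ and $\vec y^h$ form a basis of the space spanned by $\vec f_0,\vec f_1$ and the $\vec y^0$. The \emph{price} is the linear form $w$ on this space with
\[
w(\vec f_h)=1,\qquad w(\vec f_{h+1})=0,\qquad w(\vec y^h)=0\text{ for every lane }y.
\]
Put $p_i=w(\vec f_i)$, so that $p_{i-1}=M^2T_ip_i+p_{i+1}$. Downward induction in \eqref{eq:defs} gives, for $1\le i\le h$,
\begin{equation}\label{eq:prices}
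p_i>0,\qquad p_{i-1}=(1+o(1))M^2T_ip_i,\qquad w(\vec y^i)=O(p_i/T_i)=o(p_i).
\end{equation}

For the lane $y$ of pair $i$, write $\bxi_i=\vec y^{i-1}$ and $q_i=\bxi_i(x_i)\ge1$. For the lane $y$ of an old counter $z$, write $\bxi_z=\vec y^{h-1}$ and $\vec u_z=T_{h-1}\bxi_z$. In both cases $\bxi=\vec y^h$, so all these vectors have price zero.

\section{From Vectors to Macros}
We read the definitions above as programs. An expression $e$ has a \emph{macro} $[e]$, which is a program with one entry and one exit. The value of $e$ is the \emph{nominal effect} of the macro.
\begin{itemize}
\item The macros $[\pm\vec f_0]$, $[\pm\vec f_1]$, $[\pm\vec y^0]$ and $[\pm T_0\vec y^0]$ are single edges.
\item Other named vectors are replaced by their definitions, and signs are pushed inward. A sum becomes a concatenation. A multiple by an integer independent of $T$ becomes a repeated concatenation.
\item For $i\ge1$, the macro $[T_i\vec a]$ is the \emph{loop of level $i$} with \emph{payload} $\vec a$:
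\[
B_0^*\,[-\bxi_i]^*\ B_1^*\,[-\bxi_i]^*\cdots B_{k_i}^*\,[-\bxi_i]^*\ [-k_i!\,\vec f_{i-1}].
\]
Its \emph{blocks} are $B_0=[T_{i-1}\bxi_i+\vec g_{i,0}+\vec a]$ and $B_l=[T_{i-1}\bxi_i+l\,\bxi_i+\vec g_{i,l}]$ for $l\ge1$.
\end{itemize}
Stars and concatenations are built with fresh states and edges of effect zero.

The \emph{level} of a macro is the highest level of a loop in it, or $0$ if there is none. For $i\ge1$, the macros $[\vec f_i]$, $[\vec y^i]$ and $[\vec g_{i,l}]$ have level less than $i$. The only payloads that we use at level $i$ are:
\begin{itemize}
\item $\pm M^2\vec f_i$;
\item $\pm\vec y^i$, where $y$ is not the lane of one of the pairs $1,\dots,i$;
\item $\pm\vec u_z$, when $i=h$.
\end{itemize}
All of them have level less than $i$, so the recursion is well founded. They vanish on $x_i$, and they satisfy $|w(\vec a)|\le M^2p_i$ for large $T$.

The program $P$ is obtained from $P'$ by replacing each edge labeled $(\vec v,\vec v')$ with the macro
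\begin{equation}\label{eq:edge}
\Big[\sum_z\big(\vec v(z)\,\vec u_z+\vec v'(z)\,T_h\vec u_z\big)\Big],
\end{equation}
in which the terms with positive coefficients come first. This program does not depend on $T$. Its single edges show that its rank is at most $k+h+6$, and that the edges of $P[T]$ have norm at most $T$.

\section{Exact Executions}
Put $\beta_i=\lfloor T_{i-1}/3\rfloor$. A configuration is \emph{proper} if
\[
x_i+\bar x_i=T_{i-1}T_iq_i+2\beta_i\qquad(1\le i\le h).
\]
Every edge preserves this property.

A path through a macro is \emph{exact} if, in every pass through a loop of any level $j$, each block $B_l$ is iterated exactly $n_{j,l}$ times. By \eqref{eq:key} and induction, the displacement of an exact path through a macro of level at most $i$ is its nominal effect plus an integer combination of $\bxi_1,\dots,\bxi_i$. In particular, it has the nominal price.

Put $\eta_i=Mp_i/2$. Then $0<\eta_i\le\eta_{i-1}/2$.

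\begin{lemma}\label{lem:sound}
Let $T$ be large. Consider an execution, from a proper configuration, of a macro of level at most $i$ with nominal effect $\vec v$. If it is not exact, then its displacement has price at most $w(\vec v)-\eta_i$.
\end{lemma}
\begin{proof}
We use induction on $i$. At level $0$ all executions are exact. Since prices add up, it suffices to treat a loop $[T_i\vec a]$.

Let $w_l$ be the nominal price of $B_l$. For $l\ge1$, \eqref{eq:prices} gives $w_l=(M+o(1))p_i$ and $n_{i,l}w_l=(1/M+o(1))p_{i-1}$. By \eqref{eq:key},
\[
n_{i,0}w_0=k_i!\,p_{i-1}-\sum_{l\ge1}n_{i,l}w_l+T_iw(\vec a),
\]
which lies between $(k_i!-2)p_{i-1}$ and $(k_i!+2)p_{i-1}$. Since $4\le k_i\le k_1$ and $M=16\,k_1!$, we get
\begin{equation}\label{eq:blocks}
w_l\ge\eta_i\qquad\text{and}\qquad n_{i,l}w_l\le\eta_{i-1}/4\qquad(0\le l\le k_i).
\end{equation}

The execution is a sequence of executions of blocks, of $[-\bxi_i]$ and of $[-k_i!\,\vec f_{i-1}]$. All these macros have level less than $i$. Let $b$ be the number of these executions that are not exact. Suppose that $B_l$ is executed $\nu_l$ times, of which $b_l$ are not exact. By the induction hypothesis and \eqref{eq:key}, the total price is at most
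\begin{equation}\label{eq:total}
w(T_i\vec a)+\sum_l(\nu_l-n_{i,l})w_l-b\,\eta_{i-1}.
\end{equation}

An exact execution of $B_l$ increases $x_i$ by $(T_{i-1}+l)q_i$. So $n_{i,l}+1$ consecutive ones would increase it by more than $x_i+\bar x_i$, which is impossible. Hence
\[
\nu_l\le(b_l+1)n_{i,l}+b_l\le n_{i,l}+2b_ln_{i,l}.
\]

If $b\ge1$, then \eqref{eq:blocks} bounds \eqref{eq:total} by $w(T_i\vec a)-b\eta_{i-1}/2\le w(T_i\vec a)-\eta_i$. If $b=0$, then $\nu_l\le n_{i,l}$ for every $l$. One of these inequalities is strict, because the execution is not exact. This loses at least $w_l\ge\eta_i$.
\end{proof}

The \emph{canonical} path through a macro is the exact path in which every $[-\bxi_j]^*$ is iterated $T_{j-1}T_j$ times. Its displacement equals the nominal effect.

\begin{lemma}\label{lem:complete}
Let $T$ be large. Follow the canonical path through a macro \eqref{eq:edge}, starting with $x_i=\beta_i$ and $\bar x_i=T_{i-1}T_iq_i+\beta_i$ for all $i$. If the old counters are at least $\beta_h$ at both ends, then the pairs and the old counters remain nonnegative throughout.
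\end{lemma}
\begin{proof}
A canonical path of level at most $j$ has $O(T_j^2)$ edges. Indeed, for $j\ge1$ it consists of $O(T_{j-1}T_j)$ canonical paths of lower level, and $T_j\ge T_{j-1}^4$. Along it, each counter deviates from its initial value by $O(T_j^3)$. For $j\le h-2$ this is $o(T_{j+1})$, hence less than $\beta_{j+2}$.

Consider a pair $i\ge2$. Its lane is inactive from level $i-1$ on. So it occurs only inside the macros $[\pm\bxi_i]$ and inside the macros $[\vec g_{j,l}]$ of loops of level $j\le i-2$. The path therefore splits into canonical pieces of level at most $i-2$, each of which either is a pass through $[\pm\bxi_i]$ or has no net effect on the pair. The pieces $[\pm\bxi_i]$ come from the loops of level $i$. There, $T_{i-1}T_i$ positive ones are always followed by as many negative ones. So $x_i,\bar x_i\ge\beta_i$ between pieces, and within a piece the deviation is less than $\beta_i$. The same count applies to pair $1$, which is changed only by the single edges $[\pm\bxi_1]$ and $[T_0\bxi_1]$.

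For an old counter $z$, split the path in the same way into pieces of level at most $h-2$. Only the pieces $[\pm\bxi_z]$ have a net effect on $z$, and the positive ones come first. So $z\ge\beta_h$ between pieces, and $z\ge0$ throughout.
\end{proof}

\section{Proof of Lemma~\ref{lem:amp}}
Let $X\subseteq\N^k$ be finite. Define
\[
\varphi(\vec c)=\vec o+\sum_z\vec c(z)\,\vec u_z.
\]
Here $\vec o(x_i)=\beta_i$, $\vec o(\bar x_i)=T_{i-1}T_iq_i+\beta_i$, and $\vec o(z)=\beta_h$ for each old counter $z$. The six remaining values of $\vec o$ are chosen next.

For every pair $p(\vec c)\sim p'(\vec c')$ in $P'[T']$ with $\vec c,\vec c'\in X$, fix a closed execution through both configurations. Replace its edges with canonical paths. By Lemma~\ref{lem:complete}, the pairs and the old counters stay nonnegative when we start from $\varphi(\vec c)$. There are finitely many such paths. We choose $\vec o$ so large on the spare and energy counters that these stay nonnegative too, and that $\varphi$ is nonnegative on $X$. This gives one implication.

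Conversely, take a closed execution of $P[T]$ through $p(\varphi(\vec c))$ and $p'(\varphi(\vec c'))$. Its configurations are proper, and it is a sequence of executions of macros \eqref{eq:edge}. These macros have nominal price zero, and the total displacement is zero. By Lemma~\ref{lem:sound}, all their executions are exact.

The vectors $\bxi_1,\dots,\bxi_h$ vanish on the old counters. So after each macro an old counter $z$ holds
\[
\beta_h+\vec c''(z)\,\vec u_z(z),
\]
where $\vec c''\in\Z^k$ is obtained from $\vec c$ along the corresponding edges of $P'[T']$. This value is nonnegative, and $\vec u_z(z)\ge T_{h-1}>\beta_h$. Hence $\vec c''\ge\vec0$. These edges thus form a closed execution of $P'[T']$ through $p(\vec c)$ and $p'(\vec c')$.\qed

\part{Conclusion}
For large weights, the exponent needed to compile mutual reachability into a disjunction of linear systems is $\sqrt{d!}$ in the number of counters, up to a factor $2^{o(d)}$. For nets with at most $2r$ counters, it is $r!$ in the rank, up to a polynomial factor.

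Theorem~\ref{thm:lower} has two limits. Its nets have many actions, and their norm must be large compared with their rank, so it does not settle the case of nets with unit weights. It also does not cover negated congruences or arbitrary Boolean nesting. We do not know whether such formulas can be substantially smaller.

\end{document}
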